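# Limits of Entry Selection in Matrix Completion and Correction: The Minimax Cramér–Rao Bound at Superpolylogarithmic Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far the constrained Cramér–Rao bound (CRB) for matrix completion and correction can be lowered, in the worst case, by choosing the observed entries with full knowledge of the matrix. Consider an $n\times p$ matrix, $p\le n$, with rank $r$ and $N=r(n+p-r)$ degrees of freedom. We observe $m$ entries in white Gaussian noise of variance $\sigma^2$, and $s$ of them are grossly corrupted. Assume that $r$ outgrows every power of $\log n$ and that $(m-s)/N$ stays above a constant greater than one. We construct incoherent matrices for which every choice of the observed and corrupted positions gives a CRB of at least $(1-o(1))\sigma^2N(np-N)/(m-s-N)$ on the low-rank part. A known greedy choice of the uncorrupted positions matches this value for every matrix, so it is the minimax value. We also find the minimax joint CRB of the low-rank and sparse parts when $s=o(np)$ or all entries are observed.**

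***Index Terms*—Concentration of measure, constrained Cramér–Rao bound, matrix completion and correction, optimal design, robust principal component analysis, subset selection.**

## I. Introduction

Robust principal component analysis (RPCA) separates a low-rank matrix $L$ from a sparse matrix $S$ of gross errors [1]. Tang and Nehorai [2], extending [3], studied its noisy and partially observed form, *matrix completion and correction* (MCC):

$$O_{ij}=L_{ij}+S_{ij}+\xi_{ij},\qquad (i,j)\in\Omega. \tag{1}$$

Here $L\in\mathbb R^{n\times p}$ has rank $r$, the set $\Omega$ has size $m$, and the support $\mathcal S\subset\Omega$ of $S$ has size $s$. The $\xi_{ij}$ are independent $\mathcal N(0,\sigma^2)$ variables. They derived the constrained Cramér–Rao bound (CRB) for this model. For random $\Omega$ and $\mathcal S$ they proposed an approximation [2, (27)] that can be written as

$$\left\{s+\frac{N(np+s)}{m-s}\right\}\sigma^2,\qquad N=r(n+p-r). \tag{2}$$

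Their supporting estimate [2, Theorem 3] assumes incoherence and on the order of $N\log^4N$ uncorrupted entries.

One motivation in [2] is system design, and its practical example is a transmitter that sends a few entries of a low-rank matrix. A transmitter knows the matrix and need not choose the entries at random. We ask whether a good choice can deliver (2) when $m-s$ is comparable to $N$.

In general it cannot. Suppose that $p\le n$, that $r$ outgrows every power of $\log n$, and that $\liminf (m-s)/N>1$. If $s=o(np)$ or $m=np$, we show that the CRB of the best pattern for the worst matrix is asymptotic to

$$\left\{s+\frac{N(np+s-N)}{m-s-N}\right\}\sigma^2. \tag{3}$$

The worst case is reached by incoherent matrices. For the low-rank part alone, the condition that $s=o(np)$ or $m=np$ is not needed.

The upper bound comes from the subset selection theorem of de Hoog and Mattheij [4] and Avron and Boutsidis [5]. That theorem is tight for unrestricted families of vectors [6, Sec. 1.4.2], and the related integrality gap of A-optimal design with repetitions is known exactly [7]. Those lower bounds choose the vectors freely. In (1), the $np$ vectors in $\mathbb R^N$ are determined by just two subspaces.

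The low-rank part of (3) agrees with the inverse moment of the MANOVA law, which describes *random* subsets of incoherent frames [8], [9]. The sample complexity bounds of [10] and their recent refinements [11], [12] also concern random sampling. At rank one with flat singular vectors, choosing entries amounts to designing a resistor network, a problem related to [13]. To our knowledge, no earlier lower bound for (1) matches the subset selection guarantee simultaneously for all patterns.

The difficulty is that a pattern can carry as many bits as the matrix has parameters, so a direct union bound does not suffice. We overcome this with a block construction in which the two singular subspaces act on widely separated scales.

Section II sets up the design problem, and Section III states the results. Section IV constructs and analyzes the extremal matrices. Section V gives examples where selection does better, and Section VI concludes. The uniform concentration estimate is proved in the Appendix.

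## II. Model Assumptions and the Design Problem

Assume $p\le n$, and identify $\mathbb R^{n\times p}$ with $\mathbb R^n\otimes\mathbb R^p$. Let $L=U_0\Lambda V_0^T$ be a singular value decomposition, with orthogonal completions $U=[U_0\ U_1]$ and $V=[V_0\ V_1]$. Put $P_U=U_0U_0^T$, $P_V=V_0V_0^T$, and

$$\Pi=(I-P_U)\otimes(I-P_V),\qquad P=I-\Pi=QQ^T, \tag{4}$$

where $Q$ has $N$ orthonormal columns. The rank of $\Pi$ is $M=np-N=(n-r)(p-r)$.

For a set $\Gamma$ of positions, let $D_\Gamma$ be its coordinate projector and let $F_\Gamma=Q^TD_\Gamma Q$. Define

$$\beta(L,\Gamma)=\operatorname{tr}F_\Gamma^{-1},$$

with value $+\infty$ if $F_\Gamma$ is singular. For $\Gamma=\Omega\setminus\mathcal S$, the bound of [2, Corollary 1] is

$$\mathrm{CRB}=\left\{\beta(L,\Gamma)+s+\operatorname{tr}(F_\Gamma^{-1}F_{\mathcal S})\right\}\sigma^2. \tag{5}$$

The term $\sigma^2\beta(L,\Gamma)$ is the bound for $L$, and the remainder is the bound for $S$. We recall the subset selection theorem with its short proof.

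*Lemma 1 [4], [5]:* Let $Q\in\mathbb R^{a\times N}$ have orthonormal columns, and let $N\le c\le a$. Some set $\Gamma$ of $c$ rows satisfies

$$\operatorname{tr}F_\Gamma^{-1}\le N\,\frac{a-N+1}{c-N+1}. \tag{6}$$

*Proof:* Let $q_e^T$ be the rows of $Q$. Suppose that $F_\Gamma$ is nonsingular and $|\Gamma|>N$. Deleting $e\in\Gamma$ increases $\operatorname{tr}F_\Gamma^{-1}$ by
$$\frac{q_e^TF_\Gamma^{-2}q_e}{1-q_e^TF_\Gamma^{-1}q_e}$$
whenever the denominator is positive. The numerators sum to $\operatorname{tr}F_\Gamma^{-1}$. The denominators are nonnegative and sum to $|\Gamma|-N$. Some deletion therefore multiplies the trace by at most $1+1/(|\Gamma|-N)$. Start from all rows and iterate. ∎

Apply Lemma 1 with $a=np$ and $c=m-s$. The numbers $q_e^TF_\Gamma^{-1}q_e$, $e\notin\Gamma$, sum to $\beta(L,\Gamma)-N$, so their mean is at most $N/(m-s-N+1)$. Placing $\mathcal S$ at the $s$ smallest of them gives

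$$\min_{\Omega,\mathcal S}\mathrm{CRB}\le\left\{s+\frac{N(M+s+1)}{m-s-N+1}\right\}\sigma^2 \tag{7}$$

for every $L$. The minimum includes the most favorable outlier positions. A lower bound on it thus holds however the outliers are placed.

## III. The Minimax Cramér–Rao Bound for Matrix Completion and Correction

Our main result shows that (6) is asymptotically tight for the model (1).

*Theorem 1:* For each $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. If $n\ge3$ and $(\log n)^C\le r\le p\le n$, there is an $n\times p$ matrix $L$ of rank $r$ such that

$$\max_iP_U(i,i)\le(1+\varepsilon)\frac rn,\qquad \max_jP_V(j,j)\le(1+\varepsilon)\frac rp, \tag{8}$$

$$\max_{i,j}|U_{ij}|\le\sqrt{\frac{6\log n}{n}},\qquad \max_{i,j}|V_{ij}|\le\sqrt{\frac{6\log n}{p}}, \tag{9}$$

and, for **every** set $\Gamma$ with $|\Gamma|\ge N$,

$$\beta(L,\Gamma)\ge(1-\varepsilon)\frac{N(np-N)}{|\Gamma|-N+\varepsilon N}. \tag{10}$$

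The nonzero singular values of $L$ may be prescribed arbitrarily.

By (8), the usual coherence is nearly as small as possible. Condition (9) is assumption (22) of [2] with $\mu_B=6\log n$, the order that holds for uniformly random singular vectors.

*Corollary 1:* Let $n\to\infty$ with $p\le n$, $\log r/\log\log n\to\infty$, and $\liminf(m-s)/N>1$. Then

$$\sup_{\operatorname{rank}L=r}\ \min_{|\Gamma|=m-s}\beta(L,\Gamma)=(1+o(1))\frac{N(np-N)}{m-s-N}. \tag{11}$$

If also $s=o(np)$ or $m=np$, then $\sup_L\min_{\Omega,\mathcal S}\mathrm{CRB}$ is asymptotic to (3). Both statements remain true when the supremum is restricted to matrices satisfying (8) and (9), for any fixed $\varepsilon$.

*Proof:* Use Theorem 1 with $\varepsilon$ tending to zero sufficiently slowly. Together with Lemma 1, this gives (11).

For the joint bound, the upper estimate is (7). Since $M\ge m-s-N$, the ratio $M/(np)$ is bounded away from zero. If $s=o(np)$, then $s=o(M)$, and the lower estimate follows by dropping the last term of (5). If $m=np$, then $F_{\mathcal S}=I-F_\Gamma$, so $\mathrm{CRB}/\sigma^2=s-N+2\beta(L,\Gamma)$. Substitute (11) and use $\beta\ge N$ to control the relative error. ∎

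To compare with [2], suppose in addition that $m=o(np)$ and $(m-s)/N\to\kappa\in(1,\infty)$. After division by $np\sigma^2$, the approximation (2) tends to $1/\kappa$, whereas the minimax value tends to $1/(\kappa-1)$.

On the same scale, the upper estimate of [2, Theorem 3] tends to $2/\kappa$. That theorem concerns much larger samples, and Corollary 1 limits how far it can be extended. For $\kappa<2$, *every* pattern violates its upper estimate for our matrices. For $\kappa>2$, every matrix has a pattern that satisfies it.

## IV. Probabilistic Analysis of a Block Model

If Theorem 1 failed for some $\varepsilon$, it would fail along a sequence with $n\to\infty$ and $\log r/\log\log n\to\infty$. We may assume that $r/n$ and $r/p$ converge. It suffices to construct $L$ for all late terms of such a sequence. The case $r/p\to1$ is easy and is treated last, so assume $\lim r/p<1$.

Set $\omega=(\log r/\log\log n)^{1/3}$, $d=\lceil(\log n)^\omega\rceil$, and $k=\lceil(\log n)^{\omega^2}\rceil$. For every fixed $C$,

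$$(\log n)^C=o(d),\qquad d^C=o(k),\qquad k^C=o(r). \tag{12}$$

Divide the rows into $g=\lfloor r/k\rfloor$ blocks whose sizes $n_a$ are as equal as possible. Write $r=\sum_ak_a$ with the $k_a$ also as equal as possible. Then $k_a\sim k$ and $k_a/n_a\sim r/n$.

In block $a$, choose a uniformly random $k_a$-dimensional subspace of $\mathbb R^{n_a}$. The column space of $L$ is the direct sum of these subspaces. Its row space is a uniformly random $r$-dimensional subspace of $\mathbb R^p$. All choices are independent.

We regularize the CRB by setting

$$\beta_\delta(\Gamma)=(1+\delta)\operatorname{tr}(F_\Gamma+\delta I)^{-1},\qquad \delta=\frac{\varepsilon^2N}{4np}. \tag{13}$$

Since $F_\Gamma\preceq I$, we have $\beta_\delta(\Gamma)\le\beta(L,\Gamma)$. The projector $P$ is block diagonal, so $\beta_\delta$ is a sum over the blocks.

The next two lemmas concern one block. We write $h$ for $n_a$ and simply $k$ for $k_a$, which preserves (12). Definition (4) is applied on $\mathbb R^h\otimes\mathbb R^p$ to subspaces of dimensions $k$ and $r$, and $\delta$ is unchanged. Put
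$$M_a=(h-k)(p-r),\qquad N_a=hp-M_a,\qquad \nu=hr+pk.$$

The first lemma treats a pattern fixed in advance. Its proof adapts the combination of exchangeability and Jensen's inequality that Mourtada [14] applied to the samples of a regression. Here we apply it to singular directions.

*Lemma 2:* For a deterministic pattern $\Gamma$ in one block, $\bar\beta=\mathbb E\beta_\delta(\Gamma)$ satisfies

$$\frac{N_aM_a}{\bar\beta}\le|\Gamma|-N_a+h+p+\delta(hp+\bar\beta). \tag{14}$$

*Proof:* Let the columns of $\Xi$ be the $c=hp-|\Gamma|$ coordinate vectors outside $\Gamma$. For $Z\succeq0$ define
$$R(Z)=\Xi(\delta I+\Xi^TZ\Xi)^{-1}\Xi^T.$$
The matrix $R(Z)$ decreases with $Z$. Hence $\operatorname{tr}(ZR(Z))=c-\delta\operatorname{tr}R(Z)$ increases with $Z$.

The nonzero eigenvalues of $\Xi^TP\Xi$ are those of $I-F_\Gamma$. It follows that

$$\operatorname{tr}(PR(\Pi))=\beta_\delta-N_a,\qquad (1+\delta)\operatorname{tr}(\Pi R(\Pi))=c-\delta(\beta_\delta-N_a). \tag{15}$$

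Take independent uniformly random orthonormal bases $(u_i)$ and $(v_j)$ whose first $k$ and $r$ vectors span the two subspaces. Let $\Pi'$ project onto the span of the $u_i\otimes v_j$ with $i\ge k$ and $j\ge r$. Its rank is $M'=(h-k+1)(p-r+1)$. Set $y=\mathbb E\operatorname{tr}(\Pi'R(\Pi'))/M'$.

Let $w$ be one of $u_k\otimes v_r$, $u_k\otimes v_p$, and $u_h\otimes v_r$, and put $x=w^TR(\Pi)w$. We have $\Pi+ww^T\preceq\Pi'$. Exchangeability, the Sherman–Morrison formula, and Jensen's inequality give

$$y=\mathbb E\,w^TR(\Pi')w\le\mathbb E\,w^TR(\Pi+ww^T)w=\mathbb E\frac{x}{1+x}\le\frac{\mathbb Ex}{1+\mathbb Ex}.$$

Thus $y<1$ and $1+\mathbb Ex\ge1/(1-y)$. Each of the $N_a$ vectors $u_i\otimes v_j$ in the range of $P$ has the same value of $\mathbb Ex$ as one of these three. Summing over them and using (15) gives $\bar\beta\ge N_a/(1-y)$.

Since $\Pi'\succeq\Pi$, (15) also gives $(1+\delta)M'y\ge c-\delta\bar\beta$. Therefore
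$$N_aM_a/\bar\beta\le(1+\delta)M'(1-y)\le(1+\delta)M'-c+\delta\bar\beta.$$
Now use $M'\le M_a+h+p$, $M'\le hp$, and $M_a-c=|\Gamma|-N_a$. ∎

The second lemma shows that adapting the pattern to the subspaces gains almost nothing. Let $\phi(x)=x/(1+x)$ and $\Phi(\Gamma)=\operatorname{tr}\phi(D_\Gamma PD_\Gamma/\delta)$. Then

$$\beta_\delta(\Gamma)=\frac{1+\delta}{\delta}\bigl(N_a-\Phi(\Gamma)\bigr). \tag{16}$$

*Lemma 3:* For every fixed $\zeta>0$,
$$\mathbb E\max_\Gamma\bigl\{\Phi(\Gamma)-\mathbb E\Phi(\Gamma)-\zeta|\Gamma|\bigr\}=o(\nu),$$
where the maximum is over all patterns in the block.

The proof is in the Appendix. The maximum is nonnegative because $\Gamma$ may be empty. There are at most four block shapes, so the estimate is uniform over blocks.

*Proof of Theorem 1:* We first check incoherence. Each $P_U(i,i)$ has the law of $\chi_1/(\chi_1+\chi_2)$, for independent chi-squared variables with $k_a$ and $n_a-k_a$ degrees of freedom. Both numbers outgrow $\log n$. Hence, with probability tending to one and uniformly in $i$,
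$$P_U(i,i)\sim r/n,\qquad 1-P_U(i,i)\sim1-r/n.$$
The corresponding statements hold for $P_V$. This proves (8).

Choose $U_0,U_1,V_0,V_1$ as uniformly random orthonormal bases of their subspaces. A coordinate of a random unit vector in $\mathbb R^b$ exceeds $t/\sqrt b$ in magnitude with probability at most $2e^{-t^2/2}$. Taking $t^2=5\log n$ and a union bound gives (9). Set $L=U_0\Lambda V_0^T$ with the prescribed $\Lambda$.

Suppose that $|\Gamma|>2N/\varepsilon$. Every diagonal entry of $P$ is at most $(1+o(1))N/(np)$, so
$$\beta(L,\Gamma)\ge\frac{N^2}{\operatorname{tr}F_\Gamma}\ge(1-o(1))\frac{Nnp}{|\Gamma|}.$$
This implies (10), because $|\Gamma|-N\ge(1-\varepsilon/2)|\Gamma|$.

Now suppose that $N\le|\Gamma|\le2N/\varepsilon$, and let $\bar\beta=\mathbb E\beta_\delta(\Gamma)$ for the whole matrix. We have $N_a\sim N/g$ and $M_a\sim M/g$. Summing (14) over the blocks and applying the Cauchy–Schwarz inequality yields
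$$(1-o(1))\frac{NM}{\bar\beta}\le|\Gamma|-N+n+gp+\delta(np+\bar\beta).$$
Here $n+gp=o(N)$. If $\bar\beta\le np/\varepsilon$, the last term is at most $\varepsilon N/2$, and so

$$\bar\beta\ge(1-o(1))\frac{NM}{|\Gamma|-N+\varepsilon N}. \tag{17}$$

If $\bar\beta>np/\varepsilon$, then (17) holds trivially.

The values of $\nu$ sum to $(n+p)r\le2N$, and $N/\delta=4np/\varepsilon^2$. Since $\zeta$ is arbitrary, Lemma 3 and (16) give
$$\mathbb E\max_{|\Gamma|\le2N/\varepsilon}\bigl(\mathbb E\beta_\delta(\Gamma)-\beta_\delta(\Gamma)\bigr)=o(np).$$
The fraction in (17) is at least $\varepsilon M/2$, which is of order $np$. By Markov's inequality, (10) holds for all these patterns simultaneously with probability tending to one.

Finally, suppose that $r/p\to1$. Then $M=o(N)$, so (10) follows from $\beta\ge N$. Uniformly random orthogonal $U$ and $V$ satisfy (8) and (9) by the same tail bounds. ∎

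## V. Examples

Two examples show that some growth of the rank and some care in choosing $L$ are both necessary. Both use the cross pattern of skeleton approximation [15], which consists of $r$ full rows and $r$ full columns and has exactly $N$ entries.

Order these rows and columns first. Suppose that the column and row spaces are the ranges of $[I\ \ G^T]^T$ and $[I\ \ H^T]^T$. A matrix $\Delta$ in the range of $P$ then satisfies
$$\Delta_{22}=G\Delta_{12}+\Delta_{21}H^T-G\Delta_{11}H^T.$$
The quantity $\beta$ is the squared Frobenius norm of the map from the observed entries to $\Delta$. Thus

$$\beta=N+(p-r)\|G\|_F^2+(n-r)\|H\|_F^2+\|G\|_F^2\|H\|_F^2. \tag{18}$$

First, Lemma 1 applied to $U_0$ and $V_0$ gives a cross with $\|G\|_F^2\le r(n-r)$ and $\|H\|_F^2\le r(p-r)$. Every matrix therefore has a pattern of size $N$ with $\beta\le N+r(r+2)M$. For fixed $r$, small $\varepsilon$, and large $p$, no matrix satisfies (10).

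Second, let $n,p,r$ be powers of two, and let $U,V$ be normalized Sylvester–Hadamard matrices. Then $\mu_B=1$, and $G,H$ are stacks of identity matrices. Equation (18) gives $\beta=N+3M$ for every such rank. By contrast, Theorem 1 gives matrices with $\beta/M\to\infty$ for all patterns of size $N$, whenever $r<p$ outgrows every power of $\log n$.

## VI. Conclusion

For superpolylogarithmic rank and oversampling bounded away from one, we found the minimax CRB of the low-rank part in MCC. We also found the minimax joint CRB for RPCA and for $s=o(np)$. In this range the structure of low-rank matrices gives no worst-case improvement over general subset selection, even under incoherence.

We have not shown that (10) holds when both singular subspaces are uniformly random, or that it can hold with bounded $\mu_B$. The slowest growth of $r$ for which (11) is valid also remains open.

## Appendix
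## Proof of Lemma 3

We first prove uniform concentration for traces of products. The argument averages over the row space, replaces its dimension $r$ by the much smaller $d$, and then averages over the column space.

### A. Gaussian Factors and Masks

We use two standard facts. First, the extreme singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, are at most $\sqrt a+\sqrt b+t$ and at least $\sqrt a-\sqrt b-t$. Each bound fails with probability at most $e^{-t^2/2}$ [16].

Second, suppose that each of $\Delta_1,\dots,\Delta_T$ is, possibly after conditioning, the difference of a $\lambda$-Lipschitz function at two independent $\mathcal N(0,I/r)$ vectors. Gaussian concentration and the maximal inequality for sub-Gaussian variables [17] give

$$\mathbb E\max_{t\le T}|\Delta_t|\le2\lambda\sqrt{\log(2T)/r}. \tag{19}$$

Represent the two subspaces as the ranges of $X\in\mathbb R^{h\times k}$ and $Y\in\mathbb R^{p\times r}$, with independent $\mathcal N(0,1/k)$ and $\mathcal N(0,1/r)$ entries. Let $y_j^T$ be the rows of $Y$, and set
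$$A=XX^T\otimes I_p,\qquad B=I_h\otimes YY^T.$$
Fix an integer $K\ge1$ and a word $W_1,\dots,W_\ell$ in the letters $A,B$. A *mask* attaches two sets of positions $\Gamma_t,\Gamma_t'$ to each letter and defines

$$f(X,Y)=\operatorname{tr}\prod_{t=1}^{\ell}D_{\Gamma_t}W_tD_{\Gamma_t'}. \tag{20}$$

Let $\Gamma_*$ be the union of these sets. The mask is *$K$-admissible* if:

- each column that meets a set attached to an $A$ contains at most $Kk$ points of $\Gamma_*$;
- each row that meets a set attached to a $B$ contains at most $Kr$ points of $\Gamma_*$.

In that case $|\Gamma_*|\le K\nu$, so there are at most $\exp(C\nu\log n)$ admissible masks. From now on $C$ denotes constants depending only on $K$ and $\ell$, and $n$ is large. Unlabeled maxima are over admissible masks.

Call a matrix with $b$ columns *regular* if every submatrix of at most $b$ rows has norm at most $\log n$. A matrix with at most $n$ rows and independent $\mathcal N(0,1/b)$ entries is irregular with probability at most
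$$(n+1)^be^{-b(\log n-2)^2/2}.$$
We call a probability *negligible* if, like this one, it is smaller than every power of $1/n$. For all masks, $|f|\le n^2(1+\|X\|+\|Y\|)^{2\ell}$. By the Cauchy–Schwarz inequality, events of negligible probability contribute $O(n^{-10})$ to the expectations below.

Suppose that the word contains $q\ge1$ letters $B$. Grouping the factors between them gives

$$f=\operatorname{tr}\prod_{t=1}^q(Z^tB)=\operatorname{tr}\prod_{t=1}^q\Bigl(\sum_jZ_j^t\otimes y_jy_j^T\Bigr), \tag{21}$$

where $Z^t=\sum_jZ_j^t\otimes e_je_j^T$ does not depend on $Y$. Call column $j$ *light* if it contains at most $Kk$ points of $\Gamma_*$, and *heavy* otherwise. For regular $X$, admissibility gives three properties.

(a) $\|Z_j^t\|\le z:=(K\log^2n)^\ell$.

(b) For fixed $i$ and $t$, row $i$ of $Z_j^t$ is nonzero for at most $Kr$ values of $j$. The same is true of column $i$.

(c) For light $j$, the matrix $Z_j^t$ has at most $Kk$ nonzero rows and columns. For heavy $j$, it is diagonal with entries in $\{0,1\}$.

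Finally, Wick's formula states that for matrices $H_a$ independent of the displayed vectors,

$$\mathbb E_y\operatorname{tr}\prod_{a=1}^u(y_{j_a}y_{j_a}^TH_a)=\sum_\pi\mathbf 1\{j\text{ is constant on each part of }\rho_\pi\}\,r^{c_\pi-u}\tau_\pi. \tag{22}$$

Here $\pi$ runs over the pairings of the $2u$ vectors, and $\rho_\pi$ is the partition of $\{1,\dots,u\}$ that $\pi$ induces. The factor $\tau_\pi$ is a product of $c_\pi$ normalized traces $r^{-1}\operatorname{tr}$, in which each $H_a$ or its transpose occurs once. Moreover,

$$|\rho_\pi|+c_\pi\le u+1. \tag{23}$$

To see this, consider the $u$-dimensional space of functions on the $2u$ positions that are constant on the pairs of $\pi$. Those also constant across each factor $y_{j_a}y_{j_a}^T$ form a subspace of dimension $|\rho_\pi|$. Those also constant across each $H_a$ form a subspace of dimension $c_\pi$. The two subspaces intersect in the constants.

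### B. Concentration in One Factor

*Lemma 4:* Let $h,p\le n$ and $\log n\le k,r\le n$, with no other relation between these numbers. For every fixed regular $X$,
$$\mathbb E_Y\max|f-\mathbb E_Yf|\le k^C(hr+pk)/\sqrt r.$$

*Proof:* We may assume $q\ge1$. Let $\mathcal Y$ be the convex set of $p\times r$ matrices in which every submatrix of at most $r$ rows has norm at most $2\log n$.

*Step 1: Light vectors.* Given a mask, form $Y^*$ by replacing the light vectors $y_j$ with those of an independent copy $Y'$. If $Y$ and $Y'$ are regular, then $Y,Y^*\in\mathcal Y$ for every mask.

Differentiate (20) at a point of $\mathcal Y$, in a direction $\dot Y$ supported on the light vectors. The result is a sum of $2q$ terms $\operatorname{tr}(D(I\otimes\dot Y)G)$. In each, $D$ is a projector of the mask, and $G$ has $hr$ rows and norm at most $(\log n)^C$. Lightness gives
$$\|D(I\otimes\dot Y)\|_F^2\le Kk\|\dot Y\|_F^2.$$
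For fixed heavy vectors, $f$ is therefore $k^C\sqrt{hr}$-Lipschitz on the corresponding slice of $\mathcal Y$.

Extend it to a globally Lipschitz function of the light vectors, and apply (19) over all masks. With $f^*=\mathbb E_{Y'}f(X,Y^*)$, Jensen's inequality gives

$$\mathbb E\max|f-f^*|\le k^C\sqrt{h\nu}\le k^C\nu/\sqrt r. \tag{24}$$

*Step 2: Heavy vectors.* Split each sum in (21) into its light and heavy parts. By (b) and (c), the heavy part is block diagonal. Its blocks have the form
$$G_{\mathcal J}=\sum_{j\in\mathcal J}y_jy_j^T,\qquad|\mathcal J|\le Kr.$$
Let $\mathcal T$ be the family of all products of normalized traces containing at most $q$ such factors in total. This family does not depend on the mask, and $\log|\mathcal T|\le Cr\log n$.

We claim that $f^*$ is a linear combination of members of $\mathcal T$, with coefficients that do not depend on $Y$ and have total magnitude at most $k^Chr$. The term with no light factor has total coefficient $hr$. A term with $u\ge1$ light factors has the form
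$$\sum_{i_1,\dots,i_u}\ \sum_{j_1,\dots,j_u\text{ light}}\Bigl(\prod_aZ^{t_a}_{j_a}(i_a,i_{a+1})\Bigr)\operatorname{tr}\prod_a(y_{j_a}y_{j_a}^TH_a).$$
Here $i_{u+1}=i_1$, and $H_a$ is a possibly empty product of matrices $G_{\mathcal J}$ determined by $i_{a+1}$.

Apply (22) to the light vectors and fix $\pi$. Count the nonzero terms by choosing $i_1,j_1,i_2,j_2,\dots$ in order. There are $h$ choices for $i_1$. By (b), each new part of $\rho_\pi$ allows at most $Kr$ choices of $j_a$. By (c), each $i_{a+1}$ has at most $Kk$ choices. By (a), the total coefficient is at most
$$h(Kr)^{|\rho_\pi|}(Kkz)^u\,r^{c_\pi-u}.$$
This is at most $k^Chr$ by (23), which proves the claim.

Each $\tau\in\mathcal T$ is $(\log n)^C/\sqrt r$-Lipschitz on $\mathcal Y$, because
$$r^{-1}|\operatorname{tr}(\dot Y_{\mathcal J}^TY_{\mathcal J}H)|\le r^{-1/2}\|\dot Y\|_F\|Y_{\mathcal J}H\|.$$
Here $Y_{\mathcal J}$ consists of the rows indexed by $\mathcal J$. Lipschitz extension and (19) yield
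$$\mathbb E\max_{\tau\in\mathcal T}|\tau-\mathbb E\tau|\le(\log n)^C/\sqrt r.$$
Hence $\mathbb E\max|f^*-\mathbb Ef^*|\le k^C\nu/\sqrt r$. Since $\mathbb Ef^*=\mathbb E_Yf$, the lemma follows from (24). ∎

### C. Reduction of the Rank

We next subsample the columns, in the spirit of Maurey's empirical method [18]. Keep each column independently with probability $d/r$, and call the resulting set $J$. Let $\tilde Y\in\mathbb R^{J\times d}$ have independent $\mathcal N(0,1/d)$ entries. Define $\tilde f$ by (20), using $X$, $\tilde Y$, and the mask restricted to the columns in $J$.

*Lemma 5:* For regular $X$ and every admissible mask,
$$\Bigl|\mathbb E_Yf-\frac rd\,\mathbb E_{J,\tilde Y}\tilde f\Bigr|\le(\log n)^C\frac{hr}{d}.$$

*Proof:* If $q=0$, then $f$ is a sum over columns and the difference is zero. Otherwise, for a partition $\rho$ of $\{1,\dots,q\}$, let $T(\rho)$ be the sum of $\operatorname{tr}(Z^1_{j_1}\cdots Z^q_{j_q})$ over all $j$ that are constant on each part of $\rho$. We first show that

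$$|T(\rho)|\le hz^q(Kr)^{|\rho|}. \tag{25}$$

Estimates of this kind appear in [19] and [20], and we give a direct proof. By (a) and (b), both $\sum_jZ_j^t(Z_j^t)^T$ and $\sum_j(Z_j^t)^TZ_j^t$ have norm at most $z^2Kr$. The Cauchy–Schwarz inequality and (b) also give $\|\sum_jZ_j^t\|\le zKr$, which handles parts of size one.

Give each larger part its own auxiliary copy of $\mathbb R^p$, and read the product from right to left.

- At the first position of the part, apply $x\mapsto\sum_jZ_j^tx\otimes e_j$. Its norm is at most $z\sqrt{Kr}$.
- At an intermediate position, apply $x\otimes e_j\mapsto Z_j^tx\otimes e_j$. Its norm is at most $z$.
- At the last position, apply $x\otimes e_j\mapsto Z_j^tx$. Its norm is at most $z\sqrt{Kr}$.

Each map acts as the identity on the other auxiliary spaces. The composition is the $h\times h$ matrix whose trace is $T(\rho)$. This proves (25).

Let $T_0(\rho)$ be the same sum, restricted to indices that differ on different parts. Then $T(\rho)=\sum_{\rho'\ge\rho}T_0(\rho')$, where $\rho'$ runs over $\rho$ and its coarsenings. Möbius inversion and (25) give $|T_0(\rho)|\le(\log n)^Chr^{|\rho|}$. Define
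$$\Psi(x)=\sum_\pi\sum_{\rho\ge\rho_\pi}x^{c_\pi-q+|\rho|}\,r^{-|\rho|}T_0(\rho).$$

Equation (22) with $H_a=I$ shows that $\mathbb E_Yf=\Psi(r)$. A tuple with $|\rho|$ distinct columns survives subsampling with probability $(d/r)^{|\rho|}$, so $\mathbb E_{J,\tilde Y}\tilde f=\Psi(d)$. By (23), every exponent in $\Psi$ is an integer at most one. Therefore
$$|\Psi(r)/r-\Psi(d)/d|\le(\log n)^Ch/d.\qquad∎$$

### D. Concentration in Both Factors

We now prove that, under (12),

$$\mathbb E\max|f-\mathbb Ef|=o(\nu). \tag{26}$$

Lemma 4 gives $\mathbb E\max|f-\mathbb E_Yf|=o(\nu)$, so it remains to treat $\mathbb E_Yf$.

For a given mask, let $\mathcal E$ be the event that $\tilde Y$ is regular and the restricted mask is $2K$-admissible for the ranks $k,d$. A row with at most $Kr$ points retains more than $2Kd$ of them with probability at most $e^{-Kd/3}$. Thus $\mathcal E$ fails with negligible probability, uniformly over masks. It does not depend on $X$.

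Put $\hat f(X)=(r/d)\,\mathbb E_{J,\tilde Y}[\tilde f\,\mathbf 1_{\mathcal E}]$. Lemma 5 and (12) give
$$\mathbb E_X\max|\mathbb E_Yf-\hat f|=o(\nu).$$

Now fix $J$ and a regular $\tilde Y$, and apply Lemma 4 with rows and columns exchanged. The fixed factor has $d$ columns, and the random factor $X$ has $k$ columns. Averaging over $J$ and $\tilde Y$ gives
$$\mathbb E_X\max|\hat f-\mathbb E_X\hat f|\le\frac rd\,\frac{d^C(hd+k\,\mathbb E|J|)}{\sqrt k}=\frac{d^C\nu}{\sqrt k}=o(\nu).$$
These estimates prove (26).

### E. Completion of the Proof

We use two properties of $\phi$. For positive semidefinite $H,H'$, eigenvalue interlacing gives

$$|\operatorname{tr}\phi(H)-\operatorname{tr}\phi(H')|\le\operatorname{rank}(H-H'). \tag{27}$$

Also, for $\eta\ge0$, the relation $H\preceq(1+\eta)H'$ implies $\operatorname{tr}\phi(H)\le(1+\eta)\operatorname{tr}\phi(H')$.

*Case 1: $r/p\to0$.* Then $k/h\to0$ as well. With probability tending to one, the nonzero eigenvalues of $(k/h)XX^T$ and $(r/p)YY^T$ are all $1+o(1)$. In the expansion
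$$P=P_U\otimes I+I\otimes P_V-P_U\otimes P_V,$$
the last term has rank $kr=o(\nu)$.

Fix an integer $K\ge4/\zeta$. Obtain $\Gamma_A$ from $\Gamma$ by deleting the columns with more than $Kk$ points. Obtain $\Gamma_B$ from $\Gamma$ by deleting the rows with more than $Kr$ points. Define
$$H_\Gamma=\frac{k}{h\delta}D_{\Gamma_A}AD_{\Gamma_A}+\frac{r}{p\delta}D_{\Gamma_B}BD_{\Gamma_B}.$$
Both coefficients are bounded, since $\delta\ge\varepsilon^2r/(4p)$ and $k/h\sim r/n\le r/p$.

Each deleted column changes the first summand by rank at most $k$. Each deleted row changes the second by rank at most $r$. The two properties of $\phi$ therefore give, simultaneously for all $\Gamma$ and with probability tending to one,

$$|\Phi(\Gamma)-\operatorname{tr}\phi(H_\Gamma)|\le2|\Gamma|/K+o(\nu). \tag{28}$$

Both traces always lie in $[0,\nu]$, so their expectations satisfy the same bound.

For fixed $\ell\ge1$, the trace of $H_\Gamma^\ell$ is a linear combination of admissible traces (20) with bounded coefficients. By (26), every fixed polynomial $\psi$ with $\psi(0)=0$ satisfies

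$$\mathbb E\max_\Gamma|\operatorname{tr}\psi(H_\Gamma)-\mathbb E\operatorname{tr}\psi(H_\Gamma)|=o(\nu). \tag{29}$$

For a deterministic $\Gamma$, the two summands of $H_\Gamma$ are block diagonal and involve at most $2n$ submatrices of $X$ and $Y$. Except with probability $2ne^{-k/2}$, all these submatrices have norm at most $\sqrt K+2$. Hence $\|H_\Gamma\|\le b$ except with negligible probability, where $b$ depends only on $K$ and $\varepsilon$.

Given $\eta>0$, choose a polynomial $\psi$ with $\psi(0)=0$ such that $\psi\ge\phi$ on $[0,\infty)$ and $\psi\le\phi+\eta$ on $[0,b]$. One may take
$$\psi(x)=x\bigl(\psi_0(x)+(x/(2b))^l\bigr),$$
where $\psi_0$ closely approximates $1/(1+x)$ from above on $[0,3b]$ and $l$ is large. Since $\operatorname{rank}H_\Gamma\le\nu$,
$$\operatorname{tr}\phi(H_\Gamma)-\mathbb E\operatorname{tr}\phi(H_\Gamma)\le\operatorname{tr}\psi(H_\Gamma)-\mathbb E\operatorname{tr}\psi(H_\Gamma)+\eta\nu+o(1).$$
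Combine this with (28) and (29), and let $\eta\to0$.

*Case 2: $\lim r/n>0$.* The ratios $h/k$ and $p/r$ converge to finite limits greater than one. Thus $hp=O(\nu)$, and all masks are $K$-admissible for some fixed $K$. Except with negligible probability, the nonzero eigenvalues of $XX^T$ and $YY^T$ lie in a fixed compact subset of $(0,\infty)$. On that event, $P$ is approximated in operator norm, to any fixed accuracy, by a fixed polynomial in $A,B$ with no constant term.

Here $\delta$ has a positive limit. Given $\eta>0$, first approximate $\phi(x/\delta)$ on $[0,1]$ by a fixed polynomial vanishing at zero, and then approximate $P$. This places $\Phi(\Gamma)$ within $\eta\nu$ of a fixed linear combination of traces (20), uniformly in $\Gamma$. Apply (26) and let $\eta\to0$.

*Case 3: $r/n\to0$ and $\lim r/p>0$.* The matrix $P-I\otimes P_V$ has rank at most $kp=o(\nu)$. By (27), we may replace $P$ by $I\otimes P_V$. The argument of Case 2 then applies with the single letter $B$. Again $hp=O(\nu)$, and all masks are admissible once $K\ge p/r$.

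This proves Lemma 3. ∎
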